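\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dR}{d_{\mathrm{R}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}

\title{Sharp Rates for Empirical Learning Problems\\ and Simultaneous Optimal Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how quickly the empirical version of a supervised learning problem approaches the true one in the Risk distance, in the worst case over the joint law. This answers a question of M\'emoli, Vose and Williamson. For every bounded loss, the rate is determined, up to a factor $\log n$, by how well mixtures of predictors tell observations apart. For classification with a dual shatter function of order $m^D$, $D\ne2$, the rate has exact order $n^{-1/\max(2,D)}$. Planar classifiers have the critical exponent $D=2$, and for them we prove a new matching theorem: two independent samples of size $n$ from any law in the plane can be matched so that the expected maximum number of pairs separated by a line is $O(\sqrt{n\log n})$. This strengthens the Ajtai--Koml\'os--Tusn\'ady theorem. Linear classification in $\R^k$ has rate $n^{-1/2}$, $\sqrt{\log n/n}$ or $n^{-1/k}$ according as $k=1$, $k=2$ or $k\ge3$, and no estimator does better.
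\end{abstract}

\noindent\textbf{Keywords:} supervised learning, Risk distance, optimal matching, crossing number, minimax rates

\section{Introduction}

A learner sees a problem through a finite sample, and the sample defines a second problem, the empirical one. Classical learning theory compares the two through the risks of their predictors. The Risk distance of \citet{MVW} demands more: there must be one alignment of the observations under which every predictor has a counterpart with nearly the same losses. Those authors prove that the empirical problem converges under compactness, continuity and Glivenko--Cantelli hypotheses, and in their Section~5.4 they ask for the rate. We divide the matter in two.
\begin{itemize}
\item \textbf{Question 1}: Which feature of the predictors and the loss sets the rate, and what is the rate for familiar models?
\item \textbf{Question 2}: Could some other use of the sample recover the problem faster?
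\end{itemize}

\subsection{Overview of our approach.}
Each loss function $f$ of a predictor defines a transport cost $|f(z)-f(z')|$ between observations. We seek one coupling of the true and empirical laws that is cheap for all these costs simultaneously. For linear classifiers in the plane, this amounts to matching two samples so that every line separates few pairs.

The minimax theorem reduces a bound on the \emph{expected} cost of each predictor to a bound for each fixed mixture of predictors. The difficulty is that the worst predictor is chosen after the sample is seen. We overcome it by merging observations two at a time, in such a way that each merge has a deterministic cost bound, valid for all predictors. In the plane this loses a factor $\sqrt{\log n}$. We recover that factor by sending electrical flows through arrangements of decision boundaries.

\subsection{Previous approaches.}
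\begin{itemize}
\item \textbf{Transport in one metric.} Covering-number bounds on empirical transport costs go back to \citet{Dud}; see also \citet{WB}. The closest analogue of our general theorem is the two-sided bound of \citet[Corollary~1.15]{Boe} for a single compact metric space. \citet{AKT} showed that the shortest matching of two uniform samples in the square has length of order $\sqrt{n\log n}$, and \citet{Tal} extended the upper bound to all laws on the square. Our use of electrical flows follows the linearization in the proofs of \citet{AST} and \citet{BL}.
\item \textbf{Low crossing numbers.} \citet{CW} showed that $2n$ points in the plane can be paired so that every line separates $O(\sqrt n)$ pairs. There any two points may be paired, whereas we must pair one sample with the other. We borrow their idea of finding a short edge against a weighting of the ranges, in the linear programming form used by \citet{HP}.
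\item \textbf{Worst-case costs.} The subspace robust distance of \citet{PC} also asks one coupling to serve many costs. \citet{Vas} found its rate in Hilbert space up to a factor $\sqrt{\log\log n}$, using spectral projections.
\end{itemize}

\subsection{Our contributions.}
Section~\ref{sec:rates} answers Question~1 for all bounded losses, with upper and lower bounds that differ by a factor $O(\log n)$ (Theorem~\ref{thm:general}). They match up to constants at every polynomial exponent other than the critical one.

Section~\ref{sec:plane} treats the critical case of planar classifiers. We show that every semi-algebraic model in dimension $k$ has rate at most a constant times
\[
\alpha_k(n):=\begin{cases}n^{-1/2}&k=1,\\ \sqrt{\log n/n}&k=2,\\ n^{-1/k}&k\ge3,\end{cases}
\]
for every joint law (Theorem~\ref{thm:semi}). We also deduce the matching theorem stated in the abstract (Corollary~\ref{cor:matching}).

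Section~\ref{sec:minimax} addresses Question~2. The empirical problem is minimax optimal for linear classification in every dimension, including the logarithm in the plane. The same holds for every classification model with dual shatter exponent above two (Theorem~\ref{thm:minimax}).

\section{Background}

Constants $c,C>0$ may change from line to line. They may depend on fixed parameters such as dimension and degree, but never on the sample size, the points or the law. The symbols $\sigma_1,\sigma_2,\dots$ denote independent uniform signs.

\subsection{Problems and the Risk Distance}
Following \citet{MVW}, a \emph{problem} $P=(X,Y,\eta,\ell,H)$ consists of Polish spaces $X,Y$, a law $\eta$ on $Z:=X\times Y$, a measurable loss $\ell\ge0$ on $Y\times Y$, and a set $H$ of measurable predictors $X\to Y$ of finite risk. Write $\ell_h(x,y):=\ell(h(x),y)$. The \emph{Risk distance} is the pseudometric
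\[
\dR(P,P'):=\inf_{R,\gamma}\ \sup_{(h,h')\in R}\int|\ell_h(z)-\ell'_{h'}(z')|\,\gamma(dz\times dz').
\]
Here $\gamma$ is a coupling of $\eta$ and $\eta'$, and $R\subseteq H\times H'$ is a relation in which every predictor on either side has a \emph{partner}. The supremum is the \emph{distortion} of $(R,\gamma)$.

A \emph{model} is a tuple $(X,Y,\ell,H)$. Its \emph{loss class} is $F:=\{\ell_h:h\in H\}$, and $P_\eta$ is the problem obtained by adding a law $\eta$.

\begin{assumption}
The loss of a model takes values in $[0,1]$. The class $F$ is \emph{separable}: its members are pointwise limits of sequences from one countable subclass.
\end{assumption}

By dominated convergence, separability lets us treat suprema over $F$ as countable.

\begin{definition}
Let $\eta_n$ be the empirical measure of $n$ independent draws from $\eta$. The \emph{empirical rate} and the \emph{minimax rate} of a model are
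\[
r_n:=\sup_\eta\E\,\dR(P_\eta,P_{\eta_n}),\qquad r_n^*:=\inf_{\widehat P}\sup_\eta\E\,\dR(P_\eta,\widehat P).
\]
The estimator $\widehat P$ may map the sample to any problem, provided that its distance to each fixed problem is measurable.
\end{definition}

The empirical problem is such an estimator,\footnote{Its distance to a fixed problem is a Lipschitz function, in the Hausdorff metric, of the closure of $\{(f(Z_1),\dots,f(Z_n)):f\in F\}$. By separability this is a measurable random compact set.} so $r_n^*\le r_n$.

\subsection{Flows and Simultaneous Transport}
Taking $R$ to be the diagonal gives
\[
\dR(P_\eta,P_{\eta'})\le T_F(\eta,\eta'):=\inf_\gamma\sup_{f\in F}\int|f(z)-f(z')|\,\gamma(dz\times dz').
\]
A \emph{flow} on a set is a finitely supported real function $w$ on ordered pairs of its points. Its boundary and its cost for a function $f$ are
\[
\partial w:=\sum_{a,b}w(a,b)(\delta_a-\delta_b),\qquad c_f(w):=\sum_{a,b}|w(a,b)|\,|f(a)-f(b)|.
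\]
The formula $\|\nu\|_F:=\inf_{\partial w=\nu}\sup_{f\in F}c_f(w)$ defines a seminorm on finitely supported signed measures of total mass zero.

\begin{lemma}[Shortcutting]\label{lem:short}
For every flow $w$ there is a coupling $\gamma$ of the positive and negative parts of $\partial w$ such that $c_f(\gamma)\le c_f(w)$ for all real functions $f$.
\end{lemma}
\begin{proof}
Reverse the edges of negative weight. Decompose the result into cycles and paths from the positive part to the negative part. Discard the cycles and replace each path by a single edge. By the triangle inequality no cost increases.
\end{proof}

In particular, $T_F(\eta,\eta')=\|\eta-\eta'\|_F$ for finitely supported laws. Define
\[
S_n(F):=\sup_{z_0,\dots,z_n\in Z}\E\Big\|\sum_{i=1}^n\sigma_i(\delta_{z_i}-\delta_{z_0})\Big\|_F.
\]

\begin{lemma}[Symmetrization]\label{lem:sym}
If $\eta_n'$ is an independent copy of $\eta_n$, then
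\[
\E\,T_F(\eta,\eta_n)\le\E\,T_F(\eta'_n,\eta_n)\le 2S_n(F)/n,
\]
where the first expectation may be read as an outer expectation.
\end{lemma}
\begin{proof}
Let $(Z_i)$ and $(Z_i')$ be the two samples. The quantity $T_F(\eta_n',\eta_n)$ is an infimum over rational doubly stochastic matrices. It is therefore measurable, and a nearly optimal coupling can be chosen measurably. Averaging that coupling over $(Z_i')$ gives a coupling of $\eta$ and $\eta_n$, which proves the first inequality. Exchanging $Z_i$ and $Z_i'$ preserves the joint distribution, so the middle term equals $n^{-1}\E\|\sum_i\sigma_i(\delta_{Z_i}-\delta_{Z_i'})\|_F$. Insert $\delta_{z_0}$ in each summand and use the triangle inequality.
\end{proof}

\subsection{Tools from Combinatorics and Probability}
A \emph{trace} is the restriction of a function to a finite set. For a $\{0,1\}$-valued class $F$, the \emph{dual shatter function} $\pi^*(m)$ is the largest number of values taken by a map $z\mapsto(f_1(z),\dots,f_m(z))$ with $f_i\in F$. Let $G_{k,s}$ be the class of indicators of the sets $\{p\ge0\}\subseteq\R^k$, where $p$ is a polynomial of degree at most $s$, and $s\ge1$. This class is separable. We use the following known results.

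\begin{enumerate}
\item[(F1)] A class of VC dimension $d$ has at most $(N+1)^d$ traces on $N$ points. If it is separable, then $\E\sup_f|\int f\,d(\eta_n-\eta)|\le C_dn^{-1/2}$ \citep{VW}. The VC dimension is finite if and only if $\pi^*$ is bounded by a polynomial \citep{Ass}.
\item[(F2)] Let $D>1$, and suppose a family of subsets of a finite set has at most $Am^D$ traces on every $m$ points, for all $m\ge1$. If its members differ pairwise on at least a fraction $\rho$ of the ground set, then it has at most $C_{A,D}\,\rho^{-D}$ members (\citealp{Hau}; \citealp[Lemma~5.14]{Mat}).
\item[(F3)] The class $G_{k,s}$ satisfies $\pi^*(m)\le Cm^k$. The zero set of a nonzero polynomial of degree at most $t$ in the plane, and its complement, each have $O(t^2)$ components \citep{Mil,War}.
\item[(F4)] The subgaussian norm satisfies $\E|\xi|\le C\|\xi\|_{\psi_2}$ and $\E\max_{i\le M}|\xi_i|\le C\sqrt{\log 2M}\max_i\|\xi_i\|_{\psi_2}$. For independent variables, $\|\sum_i(\xi_i-\E\xi_i)\|_{\psi_2}^2\le C\sum_i\|\xi_i\|_{\psi_2}^2$ \citep[Chapter~2]{Ver}.
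\item[(F5)] The shortest matching between two independent uniform samples of size $n$ in $[0,1]^2$ has expected length at least $c\sqrt{n\log n}$ \citep{AKT}.
\end{enumerate}

\section{Convergence Rates for Empirical Problems}\label{sec:rates}

Generalization bounds usually count the predictors that the observations can distinguish. The Risk distance is governed by the opposite count.

\subsection{Dual Packing Radii}
\begin{definition}
For a finitely supported probability measure $\lambda$ on $F$, put $d_\lambda(z,z'):=\sum_f\lambda_f|f(z)-f(z')|$. For $N\ge1$, the \emph{$N$th dual packing radius} is
\[
\rho_N:=\sup_\lambda\ \sup_{z_0,\dots,z_N\in Z}\ \min_{i<j}d_\lambda(z_i,z_j).
\]
\end{definition}

\begin{theorem}[Rate of the Empirical Problem]\label{thm:general}
For every model and every $n\ge1$,
\[
\frac1{11\sqrt n}\max_{1\le N\le n}\sqrt N\rho_N\ \le\ r_n\ \le\ \frac6{\sqrt n}\sum_{N=1}^n\frac{\rho_N}{\sqrt N}.
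\]
The right side is at most $66(1+\log n)$ times the left side.
\end{theorem}

The upper bound has the form of Dudley's bound for a single metric. Serving all the metrics $d_\lambda$ with one coupling adds no further term. The reason is the following lemma.

\begin{lemma}[Merging]\label{lem:merge}
For all $z_0,\dots,z_n\in Z$ and $a\in\R^n$,
\[
\E\Big\|\sum_{i=1}^na_i\sigma_i(\delta_{z_i}-\delta_{z_0})\Big\|_F\le3\|a\|_2\sum_{N=1}^n\frac{\rho_N}{\sqrt N}.
\]
\end{lemma}
\begin{proof}
Let $K_n$ be the supremum of the left side over all points and all unit vectors $a$. Then $K_1\le\rho_1$.

Let $n\ge2$ and $q:=\lfloor n/2\rfloor$. Take $\|a\|_2=1$ and order the indices so that $|a_1|\le\dots\le|a_n|$. For $i\le q+1$ we have $a_i^2\le1/(n-q)\le2/n$. For every $\lambda$, some two of $z_1,\dots,z_{q+1}$ are within $d_\lambda$-distance $\rho_q$. The minimax theorem therefore gives a probability vector $(p_{ij})_{1\le i<j\le q+1}$ such that
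\[
\sum_{i<j}p_{ij}|f(z_i)-f(z_j)|\le\rho_q\qquad\text{for all }f\in F.
\]
Let $\nu$ be the random measure in the statement. Let $\nu_{ij}$ be the same sum with $z_j$ in place of $z_i$ in its $i$th term. Then
\[
\nu=\sum_{i<j}p_{ij}\nu_{ij}+\sum_{i<j}p_{ij}a_i\sigma_i(\delta_{z_i}-\delta_{z_j}).
\]
The last sum has seminorm at most $\sqrt{2/n}\,\rho_q$ for every choice of signs.

In $\nu_{ij}$, the $i$th and $j$th terms combine into one with coefficient $(a_j+\tau a_i)\sigma_j$, where $\tau:=\sigma_i\sigma_j$ is independent of $(\sigma_l)_{l\ne i}$. Conditioning on $\tau$ and using Jensen's inequality,
\[
\E\|\nu_{ij}\|_F\le K_{n-1}\,\E(1+2\tau a_ia_j)^{1/2}\le K_{n-1}.
\]
Hence $K_n\le K_{n-1}+\rho_q/\sqrt q$. Each value of $q$ occurs at most twice when we iterate this inequality, and the lemma follows.
\end{proof}

Lemmas~\ref{lem:sym} and~\ref{lem:merge} prove the upper bound in Theorem~\ref{thm:general}. The lower bound must allow for every relation $R$, and we prove it in Appendix~\ref{app:rates}.

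\subsection{Classification Problems}
\begin{corollary}\label{cor:vc}
Suppose the loss is $\{0,1\}$-valued.
\begin{enumerate}
\item For $D>2$, we have $r_n=O(n^{-1/D})$ if and only if $\pi^*(m)=O(m^D)$.
\item If $\pi^*(m)\asymp m^D$ with $D>0$ and $D\ne2$, then $r_n\asymp n^{-1/\max(2,D)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Taking $\lambda$ uniform on $m$ functions shows that $\rho_N\ge1/m$ whenever $\pi^*(m)>N$. Conversely, any $\lambda$ can be approximated by the uniform measure on a list of functions with repetitions. Each observation defines a subset of this list, so (F2) gives
\begin{equation}\label{eq:packing}
\pi^*(m)=O(m^D),\ D>1\quad\Longrightarrow\quad\rho_N=O(N^{-1/D}).
\end{equation}
Insert these bounds in Theorem~\ref{thm:general}, using $N=n$ or $N=1$ on the left. If $D\le1$, apply \eqref{eq:packing} with exponent $3/2$.
\end{proof}

\begin{example}\label{ex:sparse}
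Fix $d\ge2$. Let $X$ consist of the subsets of $\mathbb N$ with fewer than $2^d$ elements. Take the predictors $h_j(x):=1_{j\in x}$ and the 0-1 loss. The VC dimension is at most $d$, because each point of a shattered set of size $d+1$ would need $2^d$ elements. All risks can thus be estimated uniformly at rate $n^{-1/2}$. However, $\pi^*(m)\asymp m^{2^d-1}$, so $r_n\asymp n^{-1/(2^d-1)}$.
\end{example}

\begin{example}
\emph{Linear classification in $\R^k$} is the model with $X=\R^k$, $Y=\{0,1\}$, $H=G_{k,1}$ and the 0-1 loss. Here $\pi^*(m)\asymp m^k$, so $r_n\asymp\alpha_k(n)$ for $k\ne2$. The case $k=2$ is the first example of a problem in \citet{MVW}. For it, Theorem~\ref{thm:general} leaves the range from $n^{-1/2}$ to $n^{-1/2}\log n$. We will see that neither end is correct.
\end{example}

\section{Semi-Algebraic Problems and the Planar Case}\label{sec:plane}

\begin{definition}
A model is \emph{semi-algebraic of dimension $k$} if there are $s,L\ge1$ with the following property. The space $Z$ is a Borel subset of $\R^k\times\{1,\dots,L\}$, and on each of the $L$ sheets, every set $\{\ell_h>t\}$ is given by a Boolean combination of at most $s$ members of $G_{k,s}$.
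\end{definition}

Examples include classification of $k$ real features by polynomials of bounded degree, by decision trees of bounded size, or by ReLU networks of a fixed architecture. No bound on the coefficients or weights is needed.

\begin{theorem}[Rate of Semi-Algebraic Problems]\label{thm:semi}
A semi-algebraic model of dimension $k$ satisfies $r_n\le C_{k,s,L}\,\alpha_k(n)$ for all $n\ge2$.
\end{theorem}

The reduction to polynomial thresholds is in Appendix~\ref{app:plane}. Beyond Section~\ref{sec:rates}, it needs only the following estimate.

\begin{theorem}[Simultaneous Transport in the Plane]\label{thm:plane}
For all $n\ge2$, we have $S_n(G_{2,s})\le C_s\sqrt{n\log n}$.
\end{theorem}

\subsection{Electrical Flows in Arrangements}
\begin{definition}
An \emph{arrangement of $m\ge2$ bundles} consists of connected, pairwise intersecting sets $\Gamma_1,\dots,\Gamma_m\subseteq\R^2$. Each is a union of at most $C_s$ smooth algebraic curves of degree at most $s$. Among all these curves, any two share at most $s^2$ points and no three share a point.

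The \emph{vertices} are the points lying on two curves. They cut the curves into \emph{arcs}. The \emph{faces} are the components of the complement of the curves. The \emph{dual graph} has a node for each face, and for each arc an edge joining the faces on its two sides.
\end{definition}

Since any two bundles meet, the dual graph has the isoperimetry of a square grid, however distorted the curves are. This bounds its effective resistance.

\begin{lemma}[Resistance]\label{lem:resistance}
The dual graph of an arrangement of $m$ bundles has at most $Cm^2$ edges. For any faces $u,v$, there is a flow $J$ along its edges with $\partial J=\delta_u-\delta_v$ and $\sum_eJ(e)^2\le C\log m$.
\end{lemma}

Superposing these flows and applying the minimax theorem gives a transport rule that is good for each classifier separately.

\begin{lemma}\label{lem:rule}
Let $x_0,\dots,x_N\in\R^2$ be distinct, with $N\ge1$. There are flows $w^\sigma$ on these points, one for each $\sigma\in\{\pm1\}^N$, such that
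\[
\partial w^\sigma=\sum_{i=1}^N\sigma_i(\delta_{x_i}-\delta_{x_0})\qquad\text{and}\qquad\sup_{f\in G_{2,s}}\|c_f(w^\sigma)\|_{\psi_2}\le C\sqrt{N\log2N}.
\]
\end{lemma}

A union bound over classifiers would now lose another factor $\sqrt{\log n}$. To avoid this, we apply the rule independently in the blocks of a partition. The next lemma is a standard consequence of polynomial partitioning \citep{GK}.

\begin{lemma}\label{lem:partition}
Let $x_1,\dots,x_n\in\R^2$ have algebraically independent coordinates, and let $1\le K\le n$. The points can be partitioned into at most $CK$ blocks of size at most $n/K$, so that each $f\in G_{2,s}$ is nonconstant on at most $C\sqrt K$ blocks.
\end{lemma}

Appendix~\ref{app:plane} contains the proofs of these three lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Write $G:=G_{2,s}$ and fix $x_0,\dots,x_n$. We may assume that $n$ is large. Each trace on these points is realized by a polynomial that vanishes at none of them, so every trace survives a small perturbation of the points. By Lemma~\ref{lem:short}, such a perturbation cannot decrease the seminorm to be bounded. We may thus assume that the coordinates are algebraically independent.

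Apply Lemma~\ref{lem:partition} with $K:=\lceil\log^2n\rceil$. Choose a point $y_B$ in each block $B$, and put $\xi_B:=\sum_{x_i\in B}\sigma_i$. Then
\begin{equation}\label{eq:split}
\sum_{i=1}^n\sigma_i(\delta_{x_i}-\delta_{x_0})=\sum_B\xi_B(\delta_{y_B}-\delta_{x_0})+\sum_B\sum_{x_i\in B}\sigma_i(\delta_{x_i}-\delta_{y_B}).
\end{equation}
The variables $\xi_B$ are independent and symmetric, and $\E\sum_B\xi_B^2=n$. By (F3) and \eqref{eq:packing}, $\rho_N\le CN^{-1/2}$. Conditioning on $(|\xi_B|)_B$ and using Lemma~\ref{lem:merge}, the first sum on the right has expected seminorm at most $C\sqrt n\log K\le C\sqrt{n\log n}$.

For the second sum, take the flow $w_B$ of Lemma~\ref{lem:rule} in each block, with base point $y_B$. Singletons need no flow. The sum has seminorm at most $\max_fV_f$, where $V_f:=\sum_Bc_f(w_B)$. For fixed $f$, the terms of $V_f$ are independent. Each has subgaussian norm at most $C\sqrt{(n/K)\log n}$, and all but $C\sqrt K$ of them vanish identically. By (F4),
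\[
\E V_f\le C\sqrt{n\log n},\qquad\|V_f-\E V_f\|_{\psi_2}\le CK^{-1/4}\sqrt{n\log n}\le C\sqrt n.
\]
The variable $V_f$ depends only on the trace of $f$, and there are at most $n^C$ traces. A second use of (F4) gives $\E\max_fV_f\le C\sqrt{n\log n}$. Both sums in \eqref{eq:split} are now bounded as required.
\end{proof}

\subsection{Connection to Optimal Matching}
The couplings we have constructed can be rounded to bijections.

\begin{corollary}[Matching with Few Crossings]\label{cor:matching}
Let $k,n\ge2$, and let $U_1,\dots,U_n,V_1,\dots,V_n$ be independent draws from any law $\mu$ on $\R^k$. Then
\[
\E\min_\tau\max_{f\in G_{k,s}}\#\{i:f(U_i)\ne f(V_{\tau(i)})\}\le C_{k,s}\,n\,\alpha_k(n),
\]
where $\tau$ ranges over the permutations of $\{1,\dots,n\}$.
\end{corollary}

The rounding argument is in Appendix~\ref{app:plane}. Suppose that $\mu$ lives on the unit square. Integrating over horizontal and vertical lines shows that the length of a matching is at most twice the largest number of pairs that a line separates. Corollary~\ref{cor:matching} therefore contains the upper bounds of \citet{AKT} and \citet{Tal} on the length. By (F5), its factor $\sqrt{\log n}$ cannot be improved.

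\section{Optimality among All Estimators}\label{sec:minimax}

An estimator may return a problem with other spaces and other predictors, and the Risk distance may pair predictors in any way. Lower bounds for estimating a measure therefore do not apply directly. Nevertheless, this freedom gives little advantage.

\begin{theorem}[Minimax Rates]\label{thm:minimax}
\leavevmode
\begin{enumerate}
\item There is an absolute constant $C$ such that every model satisfies $r_n^*\ge\rho_{\lceil Cn\log n\rceil}/320$ for $n\ge2$.
\item If the loss is $\{0,1\}$-valued and $\pi^*(m)\asymp m^D$ with $D>2$, then $r_n^*\asymp r_n\asymp n^{-1/D}$.
\item For linear classification in $\R^k$, we have $r_n^*\asymp r_n\asymp\alpha_k(n)$ for every $k\ge1$.
\end{enumerate}
\end{theorem}

For instance, any method needs order $\epsilon^{-(2^d-1)}$ observations to recover the problems of Example~\ref{ex:sparse} to accuracy $\epsilon$.

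We prove the theorem in Appendix~\ref{app:minimax}. The planar case uses a law whose shape forces certain halfplanes to be partnered with nearly the same halfplanes. Let $\Sigma$ be the union of $[0,1]^2$ and the four segments
\[
[0,1]\times\{-1\},\qquad[0,1]\times\{2\},\qquad\{-1\}\times[0,1],\qquad\{2\}\times[0,1].
\]
Call their endpoints $b_1,\dots,b_8$, and define the probability measure
\[
\mu:=\kappa\Big(\text{area on the square}+\text{length on the segments}+\sum_{j=1}^82^{j+2}\delta_{b_j}\Big),
\]
where $\kappa$ is the normalizing constant. We regard a law on $\Sigma$ as a joint law whose label is always $0$. Let $W_1$ be the Euclidean Wasserstein distance. Let $\Delta(\eta)$ be the supremum of $|\eta(A)-\mu(A)|$ over Boolean combinations $A$ of two halfplanes.

\begin{lemma}[Rigidity]\label{lem:rigid}
For linear classification in $\R^2$ and all laws $\eta,\eta'$ on $\Sigma$,
\[
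W_1(\eta,\eta')\le C\big(\dR(P_\eta,P_{\eta'})+\Delta(\eta)+\Delta(\eta')\big).
\]
\end{lemma}

For empirical measures of $\mu$, the last two terms have order $n^{-1/2}$. They are too small to absorb the logarithm in (F5).

\section{Discussion}

Estimating all the risks of a problem and estimating the problem itself have different costs. For a VC class the first task has rate $n^{-1/2}$. The exponent of the second is set by the dual shatter function, and it can be exponentially small in the VC dimension. For semi-algebraic models the classical rates of optimal matching persist, with no metric on the observations and no regularity of the law. Several matters remain open.
\begin{itemize}
\item \emph{General critical classes.} When $\rho_N$ is close to $N^{-1/2}$ over many scales, the bounds of Theorem~\ref{thm:general} differ by a logarithm. Our improvement uses the topology of the plane. We have no formula up to constants for arbitrary classes in this range.
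\item \emph{Individual laws.} Our rates are worst-case over the joint law. A particular problem may converge faster.
\item \emph{Unbounded losses.} We have not treated losses that satisfy only a moment condition.
\end{itemize}

\appendix
\section{Relegated Proofs}

\subsection{Proofs from Section~\ref{sec:rates}}\label{app:rates}

\begin{lemma}\label{lem:separated}
Let $\eta,\eta'$ be finitely supported. Suppose that, for some $\lambda$, the atoms of $\eta$ have pairwise $d_\lambda$-distance at least $\rho>0$, and that their masses lie in $[a,b]$. Then
\[
\dR(P_\eta,P_{\eta'})\ge\frac\rho2\max\Big\{\sum_{z'}\big(\eta'(\{z'\})-b\big)_+,\ a\big(|\supp\eta|-|\supp\eta'|\big)\Big\}.
\]
\end{lemma}
\begin{proof}
Fix $(R,\gamma)$. For each $f=\ell_h$ in the support of $\lambda$, choose a partner $h'$ of $h$ and put $f':=\ell_{h'}$. Call a pair of atoms $(z,z')$ \emph{close} if $\sum_f\lambda_f|f(z)-f'(z')|<\rho/2$. Averaging over $\lambda$ shows that the distortion is at least $\rho/2$ times the $\gamma$-mass of the pairs that are not close.

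By the triangle inequality, each $z'$ is close to at most one $z$. So at most mass $b$ at each $z'$ lies in close pairs, which gives the first bound. Also, at least $|\supp\eta|-|\supp\eta'|$ atoms of $\eta$ lie in no close pair, which gives the second.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:general}]
Let $N\le n$ and $0<\rho<\rho_N$. Let $\eta$ be uniform on $M:=N+1$ points that are $\rho$-separated for some $d_\lambda$. By Lemma~\ref{lem:separated},
\[
\E\,\dR(P_\eta,P_{\eta_n})\ge\frac{\rho M}{4n}\,\E|\xi|,
\]
where $\xi$ is a centered binomial variable with parameters $n$ and $1/M$. Its variance is $v=nN/M^2\ge1/4$, so $\E\xi^4\le3v^2+v\le7v^2$. H\"older's inequality gives $\E|\xi|\ge v^{3/2}/(\E\xi^4)^{1/2}\ge\sqrt{v/7}$. Thus $r_n\ge\rho\sqrt{N/n}/(4\sqrt7)$. Let $\rho\uparrow\rho_N$ and note that $4\sqrt7<11$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:plane}}\label{app:plane}

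\begin{proof}[Proof of Lemma~\ref{lem:resistance}]
The curves of any $t$ bundles form at most $Ct^2$ vertices among themselves. Each vertex is an endpoint of at most four arcs. The union of the bundles is connected, so every arc has a vertex as an endpoint. Hence the dual graph has $M\le Cm^2$ edges.

\emph{Isoperimetry.} Let $A$ be a nonempty proper set of faces. Let $\vol(A)\ge1$ be the number of edges incident to $A$, and let $b(A)$ be the number joining $A$ to $A^c$. We claim that
\begin{equation}\label{eq:iso}
\min\{\vol(A),\vol(A^c)\}\le Cb(A)^2.
\end{equation}
Let $\Lambda$ be the union of the closures of the $b(A)$ arcs between $A$ and $A^c$. Its complement is the disjoint union of two open sets. The set $U$ consists of the points all of whose incident faces lie in $A$, and $U'$ consists of those whose incident faces all lie in $A^c$.

The set $\Lambda$ contains at most $2b(A)$ vertices, and a bundle that meets $\Lambda$ passes through one of them. So at most $4b(A)$ bundles meet $\Lambda$. Every other bundle is connected and therefore lies in $U$ or in $U'$. Since bundles intersect pairwise, these other bundles all lie on the same side, say in $U'$.

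An arc incident to a face of $A$ has an endpoint outside $U'$. That endpoint lies only on bundles that meet $\Lambda$. There are at most $Cb(A)^2$ such vertices, and \eqref{eq:iso} follows.

\emph{Resistance.} The passage from isoperimetry to resistance is known \citep{BK}, and we include a short argument. Orient the edges arbitrarily. For a function $\phi$ on the faces, let $\nabla\phi(e)$ be its value at the tail of $e$ minus its value at the head. Let $\phi^-(e)\le\phi^+(e)$ be these two values in increasing order. Rank the edges from $1$ to $M$ in two ways: $i^+(e)$ by decreasing $\phi^+$, and $i^-(e)$ by increasing $\phi^-$.

For $\min\phi<t<\max\phi$, put $A_t:=\{\phi>t\}$. An edge $e$ joins $A_t$ to its complement exactly when $\phi^-(e)\le t<\phi^+(e)$. In that case $\vol(A_t)\ge i^+(e)$ and $\vol(A_t^c)\ge i^-(e)$. By \eqref{eq:iso},
\[
1\le Cb(A_t)\big(\vol(A_t)^{-1/2}+\vol(A_t^c)^{-1/2}\big)\le C\sum_{e:\ \phi^-(e)\le t<\phi^+(e)}\big(i^+(e)^{-1/2}+i^-(e)^{-1/2}\big).
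\]
Integrating over $t$ and applying the Cauchy--Schwarz inequality gives
\[
\max\phi-\min\phi\le C\sqrt{1+\log M}\,\|\nabla\phi\|_2.
\]
Thus $\nabla\phi\mapsto\phi(u)-\phi(v)$ is a well-defined linear functional of norm at most $C\sqrt{\log m}$ on the space of gradients. The vector $J$ that represents it is the required flow.
\end{proof}

The next two proofs use \emph{generic shifts}. Let $p$ be a nonconstant polynomial and fix finitely many data points. For small $t>0$, the polynomial $p+t$ defines the same trace as $p$. For all but finitely many $t$, its zero set is smooth and avoids any given finite set, and $p+t$ is coprime to any given nonzero polynomial. By B\'ezout's theorem, coprime polynomials of degrees $s$ and $s'$ have at most $ss'$ common zeros.

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
The families $w=(w^\sigma)_\sigma$ with the prescribed boundaries form a convex set. The function $g_f(w):=\|c_f(w^\sigma)\|_{\psi_2}$ is convex on this set. It depends only on the trace of $f$, and it vanishes when the trace is constant. Let $\mathcal T$ be the set of nonconstant traces, so that $2\le|\mathcal T|\le(N+2)^C$. By the minimax theorem for finitely many convex functions, it suffices to find, for each probability vector $\lambda$ on $\mathcal T$, a family $w$ with
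\begin{equation}\label{eq:average}
\sum_{f\in\mathcal T}\lambda_fg_f(w)\le C\sqrt{N\log2N}.
\end{equation}

\emph{The arrangement.} Put $m_f:=\lfloor|\mathcal T|\lambda_f\rfloor+1$ and $m:=\sum_fm_f$. Then $m\le2|\mathcal T|$ and $\lambda_f\le2m_f/m$. For each $f$, take $m_f$ generic shifts of a polynomial that realizes it. We obtain $m$ nonempty smooth curves that avoid the data points, have pairwise coprime equations, and have no triple points.

By (F3), each curve has at most $C$ components. Through a generic point of each component, draw a line in a generic direction. No two of the lines are then parallel, no line passes through a data point, and the intersection conditions for an arrangement continue to hold. Each curve together with its lines is connected, and any two such sets meet because their lines do. We have built an arrangement of $m$ bundles.

For a face $u$, let $\tilde f(u)$ be the fraction of the $m_f$ polynomials belonging to $f$ that are positive on $u$. If $u_i$ is the face containing $x_i$, then $\tilde f(u_i)=f(x_i)$. At most one of the $m$ polynomials changes sign across an arc. Therefore every edge $e$ of the dual graph satisfies
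\begin{equation}\label{eq:edge}
\sum_f\lambda_f|\nabla\tilde f(e)|\le\frac2m\sum_fm_f|\nabla\tilde f(e)|\le\frac2m.
\end{equation}

\emph{The flows.} Let $J_i$ be the flow from $u_i$ to $u_0$ given by Lemma~\ref{lem:resistance}. Adjoin each $x_i$ to the dual graph by an edge to $u_i$, and set $\tilde f(x_i):=f(x_i)$. These edges cost nothing. With them, $\sum_i\sigma_iJ_i$ extends to a flow with the prescribed boundary. Lemma~\ref{lem:short} turns it into a flow $w^\sigma$ on the data points with
\[
c_f(w^\sigma)\le\sum_e|\nabla\tilde f(e)|\,\Big|\sum_i\sigma_iJ_i(e)\Big|\qquad\text{for all }f\in\mathcal T.
\]
Now (F4), \eqref{eq:edge} and the Cauchy--Schwarz inequality give
\[
\sum_f\lambda_fg_f(w)\le\frac Cm\sum_e\Big(\sum_iJ_i(e)^2\Big)^{1/2}\le\frac Cm\,(Cm^2)^{1/2}\,(CN\log m)^{1/2}.
\]
Since $\log m\le C\log2N$, this proves \eqref{eq:average}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
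By the partitioning theorem of \citet{GK}, there is a nonzero polynomial $g$ of degree $t\le C\sqrt K$ such that each component of $\{g\ne0\}$ contains at most $n/K$ of the points. Make the points in each component one block, and make each point of $\{g=0\}$ a singleton. There are at most $CK$ components by (F3). Algebraic independence implies that fewer than $\binom{t+2}2$ points lie on $\{g=0\}$. So there are at most $CK$ blocks.

Represent a nonconstant trace by a generic shift $p$ coprime to $g$. If the trace is nonconstant on a block, then $\{p=0\}$ meets the corresponding component. The smooth curve $\{p=0\}$ has at most $C$ components and meets $\{g=0\}$ in at most $st$ points. It therefore visits at most $C+st$ components of $\{g\ne0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semi}]
Let $G$ be the class of functions on $\R^k\times\{1,\dots,L\}$ whose restriction to each sheet lies in $G_{k,s}$. It contains the indicators of the sheets. Each set $\{\ell_h>t\}$ is thus a Boolean combination of at most $s+L$ members of $G$. Since
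\[
|\ell_h(z)-\ell_h(z')|=\int_0^1\big|1_{\ell_h(z)>t}-1_{\ell_h(z')>t}\big|\,dt,
\]
we have $T_F\le(s+L)T_G$. By Lemma~\ref{lem:sym}, it remains to show that $S_n(G)\le Cn\,\alpha_k(n)$.

The class $G$ has $\pi^*(m)\le Cm^k$. For $k\ne2$, use Lemma~\ref{lem:merge} and \eqref{eq:packing} with $D=\max(k,3/2)$. For $k=2$, split the sum in $S_n(G)$ by sheet and give each sheet its own base point. Changing the base point costs at most $\sqrt n$ per sheet in expectation. Theorem~\ref{thm:plane} bounds the sum within each sheet.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matching}]
We use the following part of \citet[Theorem~1.1]{CVZ}. Given an $n\times n$ doubly stochastic matrix $x$ and $0<\theta<1/2$, there is a random partial matching that contains each pair $e$ with probability $(1-\theta)x_e$ and has this property. For any set $E$ of pairs and any $t\ge\sum_{e\in E}x_e$, it contains $2t$ or more pairs of $E$ with probability at most $e^{-\theta t/20}$.

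Assume that $n$ is large. Condition on the samples, and call their empirical measures $\mu_n,\mu_n'$. Put $G:=G_{k,s}$ and let $x$ attain $T_G(\mu_n,\mu_n')$. Set
\[
\theta:=\sqrt{\log n/n},\qquad t:=nT_G(\mu_n,\mu_n')+A\sqrt{n\log n}.
\]
Each trace separates $2t$ or more matched pairs with probability at most $n^{-A/20}$. There are at most $n^C$ traces. For a large constant $A$, with probability above $1/2$ none of them does so. By Markov's inequality, with probability at least $1/2$ at most $2\theta n$ points of each sample are unmatched. Choose an outcome with both properties and match the remaining points arbitrarily. Every $f$ then separates at most $2t+2\theta n$ pairs. Take expectations, using Lemma~\ref{lem:sym} and the bound on $S_n(G)$ from the preceding proof.
\end{proof}

\subsection{Proofs from Section~\ref{sec:minimax}}\label{app:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, part 1]
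Call a discrete law \emph{admissible} if its nonzero masses are at least $1/N$. Suppose an estimator finds the support size of every admissible law on $\mathbb N$ with error below $N/4$, with probability at least $0.9$. By \citet[Theorem~2]{WY}, it needs at least $cN/\log N$ draws. Choose $C$ so that this exceeds $n$ when $N=\lceil Cn\log n\rceil$.

Suppose that some $\widehat P$ has worst-case expected error at most $\rho/320$, where $0<\rho<\rho_N$. Fix a set $S$ of $N$ points that are $\rho$-separated for some $d_\lambda$. Given a sample from an admissible law $\eta$ on $S$, select an admissible $\eta'$ on $S$ with $\dR(\widehat P,P_{\eta'})<\rho/16$ and report its support size. Report $0$ if there is no such law. With probability at least $0.95$, the law $\eta$ is itself eligible. In that case $\dR(P_\eta,P_{\eta'})<\rho/8$. Lemma~\ref{lem:separated}, applied in both orders, shows that the report has error below $N/4$.

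For an admissible law on $\mathbb N$, run this procedure for every injection of the observed symbols into $S$, and return the lower median of the reports. A uniform injection of the support restricts to a uniform injection of the observed symbols. The expected fraction of inaccurate reports is thus at most $0.05$, and the median is inaccurate with probability at most $0.1$. This contradicts the choice of $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, part 2]
Choose $m\le Cn^{1/D}$ predictors and a set $S$ of $16n$ observations on which $\Phi:=(\ell_{h_1},\dots,\ell_{h_m})$ is injective. Group $S$ into $8n$ pairs. A word $\omega\in\{0,1\}^{8n}$ selects one point from each pair, and we let $\eta_\omega$ be uniform on the selected points. Hoeffding's inequality and greedy selection give a set $\Omega$ of at least $e^n$ words with pairwise Hamming distance at least $2n$. The laws $\Phi_\sharp\eta_\omega$, $\omega\in\Omega$, are then at least $1/4$ apart in total variation.

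Fix $\omega'\in\Omega$, and suppose that $\dR(P_{\eta_\omega},P_{\eta_{\omega'}})<1/(8m)$. Choose partners $h_1',\dots,h_m'$ and put $\Phi':=(\ell_{h_1'},\dots,\ell_{h_m'})$. By a union bound under the coupling, $\Phi_\sharp\eta_\omega$ and $\Phi'_\sharp\eta_{\omega'}$ are less than $1/8$ apart in total variation. Hence the restriction of $\Phi'$ to $S$ determines $\omega\in\Omega$. By (F1), there are at most $(16n+1)^{dm}$ such restrictions, where $d<\infty$ is the VC dimension of $F$.

It follows that any problem is at distance less than $1/(16m)$ from at most $(16n+1)^{dm}$ of the problems $P_{\eta_\omega}$. Each $\eta_\omega^{\otimes n}$ is at most $2^n$ times the uniform law on $S^n$. Therefore, for every estimator,
\[
\frac1{|\Omega|}\sum_{\omega\in\Omega}\eta_\omega^{\otimes n}\Big\{\dR(\widehat P,P_{\eta_\omega})<\frac1{16m}\Big\}\le(2/e)^n(16n+1)^{dm}.
\]
The right side tends to zero because $m\log n=o(n)$. Thus $r_n^*\ge1/(32m)$ for large $n$. Corollary~\ref{cor:vc} gives the matching upper bound.
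\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Identify each predictor with the set on which it equals $1$. Let $(R,\gamma)$ have distortion $\epsilon$, and put $\beta:=\epsilon+\Delta(\eta)+\Delta(\eta')$. Since $\Sigma$ is bounded, we may assume that $\beta<\kappa$.

If $(A,A')\in R$, then $|\mu(A)-\mu(A')|\le\beta$. Different sets of endpoints have masses at least $8\kappa$ apart, while the rest of $\mu$ has mass $5\kappa$. So $A$ and $A'$ contain the same endpoints.

Suppose a halfplane $B$ divides $\Sigma$ into one segment and the remainder. Each part lies in the convex hull of the endpoints it contains. A partner $B'$ is convex and has convex complement, so $B'\cap\Sigma=B\cap\Sigma$. Each segment $S$ equals $B\cap\Sigma$ for some such $B$. Comparing $\eta(A\cap B)$ with $\eta'(A'\cap B')$ gives
\begin{equation}\label{eq:segment}
|\mu(A\cap S)-\mu(A'\cap S)|\le2\beta\qquad\text{for all }(A,A')\in R.
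\end{equation}

Let $A_t:=\{x_1\le t\}$ have partner $A_t'$. If $t\in(-1,0)\cup(1,2)$, the two agree on $\Sigma$ by the previous paragraph. If $0<t<1$, then $A_t'$ contains the left endpoints of the horizontal segments and omits their right endpoints. Hence $A_t'=\{x_1\le u(x_2)\}$ for an affine function $u$ with $u(-1),u(2)\in[0,1)$. By \eqref{eq:segment}, both values are within $2\beta/\kappa$ of $t$, and so is $u$ on all of $[-1,2]$. The symmetric difference contains no atom. Its mass in the square and in each horizontal segment is at most $2\beta$, so $\mu(A_t\triangle A_t')\le6\beta$.

For almost every $t\in(-1,2)$, we conclude that
\[
\gamma\{(x,x'):1_{A_t}(x)\ne1_{A_t}(x')\}\le\epsilon+\eta'(A_t\triangle A_t')\le7\beta.
\]
Integrating over $t$ gives $\int|x_1-x_1'|\,d\gamma\le21\beta$. The same argument applies to the second coordinate, so $W_1(\eta,\eta')\le42\beta$.
\end{proof}

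\begin{proof}[Proof of Theorem~\ref{thm:minimax}, part 3]
Theorem~\ref{thm:semi} gives the upper bounds, and part~2 gives the lower bound for $k\ge3$.

For $k=1$, fix one input and let its label be $1$ with probability $p\le1/2$. The least risk is $p$, and the least risk is $1$-Lipschitz under $\dR$ \citep[Section~4.1]{MVW}. For $p=1/4$ and $p=1/4+c/\sqrt n$, the laws of the sample are at most $1/2$ apart in total variation. The two-point argument gives $r_n^*\ge cn^{-1/2}$.

For $k=2$, let $Z_1,\dots,Z_{2n}$ be independent draws from $\mu$, and take their empirical measure as the unknown law $\eta$. Generate the sample as $Z_{I_1},\dots,Z_{I_n}$ with independent uniform indices. Let $J$ consist of the first $n$ unused indices. Form $\eta'$ by replacing each $Z_j$, $j\in J$, with a fresh draw $Z_j'$ from $\mu$. The sample has the same joint distribution with $\eta'$ as with $\eta$. The triangle inequality, Lemma~\ref{lem:rigid} and (F1) give
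\[
2r_n^*\ge\E\,\dR(P_\eta,P_{\eta'})\ge c\,\E\,W_1(\eta,\eta')-Cn^{-1/2}.
\]
By Kantorovich duality, $2nW_1(\eta,\eta')$ is a norm of $\sum_{j\in J}(\delta_{Z_j}-\delta_{Z_j'})$. Let $J_0$ be the set of $j\in J$ for which both $Z_j$ and $Z_j'$ lie in the square. Given $J$ and $J_0$, the terms are independent and symmetric. Deleting the terms outside $J_0$ therefore cannot increase the expected norm. What remains is the length of the shortest matching between two independent uniform samples of size $|J_0|$. For large $n$, we have $|J_0|\ge\kappa^2n/2$ with probability at least $1/2$. By (F5), $\E\,W_1(\eta,\eta')\ge c\sqrt{\log n/n}$. Hence $r_n^*\ge c\sqrt{\log n/n}$ for all large $n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Ajtai et~al.(1984)]{AKT} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4:259--264, 1984.
\bibitem[Ambrosio et~al.(2019)]{AST} L.~Ambrosio, F.~Stra and D.~Trevisan. A PDE approach to a 2-dimensional matching problem. \emph{Probability Theory and Related Fields}, 173:433--477, 2019.
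\bibitem[Assouad(1983)]{Ass} P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 33(3):233--282, 1983.
\bibitem[Benjamini and Kozma(2005)]{BK} I.~Benjamini and G.~Kozma. A resistance bound via an isoperimetric inequality. \emph{Combinatorica}, 25:645--650, 2005.
\bibitem[Bobkov and Ledoux(2021)]{BL} S.~Bobkov and M.~Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Annals of Applied Probability}, 31:2567--2584, 2021.
\bibitem[Boedihardjo(2025)]{Boe} M.~Boedihardjo. Optimality of empirical measures as quantizers. arXiv:2508.02615, 2025.
\bibitem[Chazelle and Welzl(1989)]{CW} B.~Chazelle and E.~Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. \emph{Discrete \& Computational Geometry}, 4:467--489, 1989.
\bibitem[Chekuri et~al.(2011)]{CVZ} C.~Chekuri, J.~Vondr\'ak and R.~Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. In \emph{Proceedings of SODA}, 2011.
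\bibitem[Dudley(1969)]{Dud} R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Annals of Mathematical Statistics}, 40:40--50, 1969.
\bibitem[Guth and Katz(2015)]{GK} L.~Guth and N.~H. Katz. On the Erd\H{o}s distinct distances problem in the plane. \emph{Annals of Mathematics}, 181:155--190, 2015.
\bibitem[Har-Peled(2009)]{HP} S.~Har-Peled. Approximating spanning trees with low crossing number. arXiv:0907.1131, 2009.
\bibitem[Haussler(1995)]{Hau} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69:217--232, 1995.
\bibitem[Matou\v{s}ek(1999)]{Mat} J.~Matou\v{s}ek. \emph{Geometric Discrepancy}. Springer, 1999.
\bibitem[M\'emoli et~al.(2025)]{MVW} F.~M\'emoli, B.~Vose and R.~C. Williamson. Geometry and stability of supervised learning problems. \emph{Journal of Machine Learning Research}, 26, 2025. arXiv:2403.01660.
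\bibitem[Milnor(1964)]{Mil} J.~Milnor. On the Betti numbers of real varieties. \emph{Proceedings of the AMS}, 15:275--280, 1964.
\bibitem[Paty and Cuturi(2019)]{PC} F.-P. Paty and M.~Cuturi. Subspace robust Wasserstein distances. In \emph{Proceedings of ICML}, 2019.
\bibitem[Talagrand(1992)]{Tal} M.~Talagrand. The Ajtai--Koml\'os--Tusn\'ady matching theorem for general measures. In \emph{Probability in Banach Spaces 8}. Birkh\"auser, 1992.
\bibitem[van der Vaart and Wellner(1996)]{VW} A.~van der Vaart and J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem[Vasan(2025)]{Vas} D.~Vasan. Convergence rate of empirical measures in the subspace robust Wasserstein distance. arXiv:2512.04462, 2025.
\bibitem[Vershynin(2018)]{Ver} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Warren(1968)]{War} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the AMS}, 133:167--178, 1968.
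\bibitem[Weed and Bach(2019)]{WB} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25:2620--2648, 2019.
\bibitem[Wu and Yang(2019)]{WY} Y.~Wu and P.~Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47:857--883, 2019. arXiv:1504.01227.
\end{thebibliography}

\end{document}
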